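\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tO}{\widetilde{O}}

\title{Pairwise Covariances Suffice for Learning Random Deep Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Arora, Bhaskara, Ge and Ma that a sparse random deep net can be learnt from samples of its bottom layer. It covers their whole range of degrees, and both discrete and real weights, within their bounds on samples and time.

The proof rests on one lemma: in every layer, the parents of any two nodes behave almost like independent bits. Hence pairwise covariances tell which nodes share a parent, and the hidden nodes are the minimal common neighborhoods in the resulting graph. The same argument handles the dense, real-valued bottom layer once each observed value is reduced to one bit.
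\end{abstract}

\section{Introduction}

How much machinery does it take to learn a random deep net? Arora, Bhaskara, Ge and Ma~\cite{ABGM} considered a generative model in which a sparse random $0/1$ vector passes through several randomly wired threshold layers and then a linear layer. They showed that almost every such net can be learnt from its outputs, one layer at a time.

Their starting point is that nodes with a common parent often fire together. When the output is dense this test fails for pairs: in the lowest hidden layer, two nodes fire together by coincidence more often than through a common parent. Their proof therefore passes to triples. It bounds three-way intersections of ancestor sets, and reconstructs each layer from a $3$-uniform hypergraph. The linear layer needs a second theory, with third moments, a trilinear concentration bound, a procedure for finding signs, and adjustments for small weights.

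This paper shows that pairs are enough. There are three simplifications. (a) We subtract the coincidences, that is, we measure \emph{covariances}. A coupling argument lets us compute them as though the layer above consisted of independent bits. (b) We keep one bit of each observed value: its parity for $\pm1$ weights, and whether it is nonzero for real weights. The linear layer is then treated like any other, and the sizes of the weights play no role in finding the hidden nodes. (c) Graph recovery becomes a one-line rule: output the minimal sets among the common neighborhoods of adjacent nodes.

\medskip
\noindent{\bf Context.}
Much of the framework is taken from~\cite{ABGM}: layerwise learning through a correlation graph, encoding by a vote of the children, tracing ancestors to the top layer, finding negative edges by ruling out non-edges, and fitting real weights by linear programming. None of the lemmas of that paper is used here. Lecture notes on it exist~\cite{Wang}, but we know of no other proof of the full theorem.

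Neyshabur and Panigrahy~\cite{NP} used pairwise correlations to factor \emph{linear} deep nets. Comparing joint probabilities with products of marginals is standard for noisy-or networks with one hidden layer; see~\cite{AGMR} and its references. Common neighborhoods were used to find the cliques of a random intersection graph by Behrisch and Taraz~\cite{BT}, and they are the first step of graph recovery in~\cite{ABGM}. Reading a hidden bit from polylogarithmically many children resembles the signature sets of~\cite{ABGM2}. The use of fast matrix multiplication to find correlated pairs follows Valiant~\cite{Val}.

\section{Definitions and Results}\label{sec:defs}

The net has layers $0,1,\dots,\ell$, each with $n$ nodes. Layer $0$ is observed and the others are hidden. The weight matrix $G_i$ has a row for each node of layer $i$ and a column for each node of layer $i+1$. Its nonzero entries are the edges. To generate a sample $y$, choose $h^{(\ell)}$ uniformly among the $0/1$ vectors with $\rho_\ell n$ ones, and put
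\[
h^{(i)}=\sgn(G_ih^{(i+1)})\quad(1\le i<\ell),\qquad y=G_0h^{(1)}.
\]
Here $\sgn(t)$ is $1$ for $t>0$ and $0$ otherwise. We write $h_z$ for the value of a hidden node $z$, and call $z$ \emph{active} if $h_z=1$.

\smallskip
\emph{The random net.} All matrix entries are independent, and each is nonzero with probability $p=d/n$. As in~\cite{ABGM}, the model requires $d=n^\gamma$ with $\gamma<1/(\ell+1)$. The nonzero weights are uniform on $\{\pm1\}$ in model $\cD$, and uniform on $[-1,1]$ in model $\cR$.

The following is the main theorem of~\cite{ABGM}.\footnote{It is Theorem 1 in Section 2 of the arXiv version, where $C$ is taken to be large. The appendix there also formulates a variant with unequal layer sizes and degrees, which we do not treat.}

\begin{theorem}\label{thm:main}
Fix $0<\gamma\le 1/5$ and $C>0$, and let $\rho_\ell(d/2)^\ell=C$. With high probability:
\begin{enumerate}
\item[(i)] A net from model $\cD$ can be learnt exactly, up to renaming hidden nodes, from $O(\log n/\rho_\ell^2)$ samples in time $O(n^2\ell)$.
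\item[(ii)] For a net from model $\cR$, one can find a net whose output distribution is within statistical distance $\eta$ of the true one, from $O(n^3\ell^2\log n/\eta^2)$ samples in polynomial time.
\end{enumerate}
\end{theorem}

The proof gives a little more: time $n^{2-\Omega(1)}$ in (i), and $O(n^2\ell\log n/\eta)$ samples in (ii).

\medskip
\noindent{\bf Conventions.}
The learner knows $n,d,\ell$ and $C$. Polynomial means polynomial in $n$, and accordingly $\eta\ge n^{-O(1)}$. Arithmetic has unit cost, and the learner has random access to the samples, which in (i) may fill more than $n^2$ memory cells. Every operation is counted, including the computation of correlations.

``With high probability'' (whp) means with probability at least $1-n^{-c}$, for any constant $c$ chosen in advance. We take union bounds over polynomially many such events without comment. Implied constants may depend on $c$, $C$ and $\gamma$, and hence on $\ell<1/\gamma$. All $o(\cdot)$ terms are uniform over the nodes involved, and $\tO$ hides powers of $\log n$.

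Put $\rho_i=\rho_\ell(d/2)^{\ell-i}=C(2/d)^i$. The hypotheses give
\begin{equation}\label{eq:par}
d^5\le n,\qquad d^{\ell+1}\le n^{1-\Omega(1)},\qquad d\rho_1=2C,\qquad \rho_j=O(d^{-2})\ \text{ for } j\ge2 .
\end{equation}
Let $L=\log^2n$. If $X$ has mean $\mu$ and is hypergeometric or a sum of independent bits, the Chernoff--Hoeffding bounds~\cite{Hoe} say that whp
\begin{equation}\label{eq:ch}
|X-\mu|=O\bigl(\sqrt{\mu\log n}+\log n\bigr).
\end{equation}
In particular $X\le2\mu+L$, and $X=(1+o(1))\mu$ if $\mu=\Omega(L)$.

\medskip
\noindent{\bf Algorithmic ideas.}
A \emph{link} is any edge of $G_0$, or a positive edge of some $G_i$ with $i\ge1$. Links are the edges that covariances detect. The learner finds them first, uses them to read off the hidden values, and only then looks for the weights. To save time it picks a uniformly random set of $\lceil nL/d\rceil$ nodes in each layer, called \emph{probes}, and examines only pairs that contain a probe.

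Let $B(u)$ be the set of all parents of $u$, and let $F(z)$ be the set of children \emph{linked} to $z$. The following \emph{degree bounds} hold whp:
\begin{itemize}
\item $|B(u)|=(1+o(1))d$ for all $u$ below the top layer, and $|F(z)|=\Theta(d)$ for all hidden $z$;
\item every node is linked to $\Theta(L)$ probes in each adjacent layer;
\item any two nodes of a layer have $O(1)$ common parents and $O(1)$ common children.
\end{itemize}
The first two follow from~\eqref{eq:ch}. For the third, the probability that two given nodes have at least $t$ common parents (or children) is at most $(np^2)^t\le n^{-3t/5}$.

\section{Each Layer Has a Local Encoder}\label{sec:enc}

From now on $i$ denotes a layer with $0\le i<\ell$, and $\rho=\rho_{i+1}$. We attach a bit $x_u$ to each node $u$ of layer $i$, and two constants $\alpha<\beta$ to the layer:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
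 & $x_u$ & $\alpha$ & $\beta$\\ \hline
$i\ge1$ & $h_u$ & $0$ & $1$\\
$i=0$, model $\cD$ & $y_u\bmod 2$ & $(1-e^{-4C})/2$ & $(1+e^{-4C})/2$\\
$i=0$, model $\cR$ & $\mathbf 1[y_u\ne0]$ & $1-e^{-2C}$ & $1$
\end{tabular}
\end{center}
In the second row $x_u$ is the XOR of the parents of $u$. In the third it is their OR, since almost surely no nonempty set of weights sums to zero. The next lemma says that all three gates respond to one parent in the same way.

\begin{lemma}\label{lem:gate}
Fix the value of one parent $z$ of $u$, and the weight of its edge to $u$. Suppose that the number $X$ of other active parents of $u$ is a sum of independent bits, whose means are $o(1)$ and add up to $(1+o(1))d\rho$. Then $\Pr[x_u=1]$ is $\beta+o(1)$ if $z$ is active and linked to $u$, and is $\alpha+o(1)$ otherwise.
\end{lemma}

\begin{proof}
If $i\ge1$ then $d\rho=o(1)$, so $X=0$ with probability $1-o(1)$. If $i=0$ then the means $q_t$ add up to $2C+o(1)$. Hence $\E(-1)^X=\prod_t(1-2q_t)=e^{-4C}+o(1)$ and $\Pr[X=0]=\prod_t(1-q_t)=e^{-2C}+o(1)$.
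\end{proof}

In the next two lemmas the top vector is fixed, and the net and the probes are random. The top vectors of the samples are independent of these, so whp both lemmas hold for polynomially many samples at once.

\begin{lemma}\label{lem:act}
For any fixed top vector, whp every hidden layer $j$ satisfies the following.
\begin{enumerate}
\item[(a)] It has $(1+o(1))n\rho_j$ active nodes.
\item[(b)] From each of its active nodes, $\Omega(d^{j-1})$ nodes of layer $1$ can be reached by descending paths that use only links and active nodes.
\end{enumerate}
\end{lemma}

\begin{proof}
Expose the matrices from the top down. Suppose that layer $i+1\ge2$ has $m=O(n\rho)$ active nodes, so that $pm=o(1)$. Let $U$ be a nonempty set of them, chosen before $G_i$ is exposed. A node of layer $i$ is active and linked to $U$ with probability at most $|U|p/2$. This probability is at least $|U|(p/2)(1-pm)$, since it suffices to have a link to $U$ and no other active parent. The rows of $G_i$ are independent, so whp there are $(1+o(1))|U|d/2$ such nodes.

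Every active node of layer $i$ is linked to an active parent, so taking $U$ to be all active nodes gives (a) by induction. Starting from a single active node and iterating gives (b).
\end{proof}

\begin{lemma}[Encoder]\label{lem:enc}
For any fixed top vector, whp each node $z$ of layer $i+1$ is active if and only if the average of $x_u$ over the probes $u\in F(z)$ exceeds $(\alpha+\beta)/2$.
\end{lemma}

\begin{proof}
Condition on $h^{(i+1)}$, on the probes and on column $z$ of $G_i$. The $\Theta(L)$ bits in the average depend on different rows, so they are independent. For each of them, the number of active parents other than $z$ is binomial with success probability $p$, and has mean $(1+o(1))d\rho$ by Lemma~\ref{lem:act}(a). By Lemma~\ref{lem:gate} and~\eqref{eq:ch}, the average is whp $\beta+o(1)$ if $z$ is active and $\alpha+o(1)$ if not.
\end{proof}

\section{Learning One Layer at a Time}\label{sec:alg}

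For a node $u$ of layer $i$, let $\Gamma(u)$ be the union of the sets $F(z)$ that contain $u$. It consists of $u$ and the nodes that share a linked parent with $u$.

\begin{algorithm}[h]
\caption{The layerwise learner}
\begin{algorithmic}
\FOR{$i=0,\dots,\ell-1$}
\STATE {\sc Step 1.} For each probe $u$ of layer $i$, compute $\Gamma(u)$: it consists of $u$ and all $v$ for which the empirical covariance of $x_u$ and $x_v$ exceeds $(\beta-\alpha)^2\rho/2$.
\STATE {\sc Step 2.} Form the sets $\Gamma(u)\cap\Gamma(v)$ for distinct probes $u,v$ with $v\in\Gamma(u)$. For each distinct inclusion-minimal set among them, create a node of layer $i+1$ linked to that set.
\STATE {\sc Step 3.} Evaluate nodes of layer $i+1$ in the samples, whenever needed, by Lemma~\ref{lem:enc}.
\STATE {\sc Step 4.} Learn $G_i$ from the values of layers $i$ and $i+1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Sections~\ref{sec:cov}, \ref{sec:graph} and~\ref{sec:weights} treat Steps 1, 2 and 4. All our lemmas concern the true net and the true hidden values. On the event that their conclusions hold, induction on $i$ shows that the learner works with exactly these values, up to the names of the hidden nodes. So samples may be reused across steps and layers. Renaming changes neither the distribution of the probes nor that of the top vector.

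\section{Covariances in a Multilayer Network}\label{sec:cov}

The main lemma reduces a deep net to a single layer with independent inputs. Its proof uses a bound of Diaconis and Freedman~\cite[Theorem 4]{DF}: the sequences of colors in $m$ draws with and without replacement, from an urn with $n$ balls of two colors, are within statistical distance $4m/n$.

\begin{lemma}[Local independence]\label{lem:ind}
Fix a set $T$ of at most $3d$ nodes in layer $i+1$. Whp over the matrices above that layer, a random sample has the following properties.
\begin{enumerate}
\item[(a)] The vector $(h_z)_{z\in T}$ is within statistical distance $o(\rho)$ of a vector of independent bits, each with mean $(1+o(1))\rho$.
\item[(b)] If $i\ge1$, then any two given nodes of $T$ are exactly the active nodes of $T$ with probability at least $(1-o(1))\rho^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
All paths in this proof descend. For $j\ge i+1$ and $z\in T$, let $A_j(z)$ be the set of nodes of layer $j$ with a path to $z$, and let $A_j^+(z)$ be the set of those with a path of positive edges to $z$. Let $A_j=\bigcup_{z\in T}A_j(z)$, and let $S_j$ be the set of nodes of layer $j$ with at least two paths to $T$. Writing $s=j-i-1$, we claim that whp
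\begin{equation}\label{eq:anc}
|A_j(z)|=O(d^s),\qquad |A_j^+(z)|=(1+o(1))(d/2)^s,\qquad |S_j|=o(d^s).
\end{equation}
This is trivial for $s=0$, where $S_j$ is empty. Assume it for some $j<\ell$, and expose $G_j$, whose columns are independent. A node of layer $j+1$ joins $A_{j+1}(z)$ with probability at most $p|A_j(z)|$, which is $o(1)$. It joins $A_{j+1}^+(z)$ with probability $(1+o(1))|A_j^+(z)|p/2$. So~\eqref{eq:ch} gives the first two estimates. To join $S_{j+1}$, it needs a child in $S_j$ or two children in $A_j$. As $|A_j|=O(d^{s+1})$, whp
\[
|S_{j+1}|\le 2n\bigl(p|S_j|+p^2|A_j|^2\bigr)+L=o(d^{s+1})+O\bigl(d^{s+1}\cdot d^{s+3}/n\bigr).
\]
Since $s+3\le\ell+1$, this is $o(d^{s+1})$ by~\eqref{eq:par}, and the claim follows.

Now take $j=\ell$ and drop the subscript. Then $\rho=\rho_\ell(d/2)^s$ and $|A|=O(d^{\ell-i})$, so~\eqref{eq:anc} and~\eqref{eq:par} give
\[
\rho_\ell|A(z)|=O(\rho),\qquad \rho_\ell|A^+(z)|=(1+o(1))\rho,\qquad \rho_\ell|S|=o(\rho),\qquad |A|/n=o(\rho).
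\]
An active node below the top has an active parent with a positive edge to it. So $z$ is inactive unless some node of $A^+(z)$ is active. Conversely, suppose that just one node of $A(z)$ is active, and that it lies in $A^+(z)\setminus S$. Then ancestors of $z$ off its unique path to $z$ are inactive. The edges of the path are positive, so the whole path is active, including $z$.

(a) Replace the top bits on $A$ by independent bits of mean $\rho_\ell$, and then set those on $S$ to zero. This changes their distribution by at most $4|A|/n+\rho_\ell|S|=o(\rho)$. Now $h_z$ is a function of the bits on $A(z)\setminus S$. These sets are pairwise disjoint, so the $h_z$ are independent. By the previous paragraph,
\[
|A^+(z)\setminus S|\,\rho_\ell\,(1-\rho_\ell|A(z)|)\ \le\ \Pr[h_z=1]\ \le\ \rho_\ell|A^+(z)|,
\]
and both bounds are $(1+o(1))\rho$.

(b) Here we use the true top distribution, which has $k=\rho_\ell n\to\infty$ ones. Given distinct $z,z'\in T$, choose $g\in A^+(z)\setminus S$ and $g'\in A^+(z')\setminus S$. There are $(1+o(1))(\rho/\rho_\ell)^2$ choices. Since $i\ge1$, we have $\rho_\ell|A|=O(d\rho)=o(1)$. So $g,g'$ are exactly the active nodes of $A$ with probability at least
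\[
\frac{k(k-1)}{n(n-1)}\,(1-\rho_\ell|A|)=(1-o(1))\rho_\ell^2 .
\]
These events are disjoint, and on each of them $z,z'$ are exactly the active nodes of $T$.
\end{proof}

The matrix $G_i$ is independent of those above it. Hence whp the conclusions of Lemma~\ref{lem:ind} hold for all sets $B(u)\cup B(v)$ and $B(u)\cup\{z\}$, with $u,v$ in layer $i$ and $z$ in layer $i+1$. In the rest of this section and in Section~\ref{sec:weights}, we fix a net that has this property and obeys the degree bounds.

\begin{lemma}\label{lem:cov}
If two distinct nodes $u,v$ of layer $i$ have exactly $\kappa$ parents linked to both, then
\[
\Cov(x_u,x_v)=\bigl((\beta-\alpha)^2\kappa+o(1)\bigr)\rho .
\]
Step 1 is correct whp with $O(\log n/\rho^2)$ samples if $i=0$, and with $O(\log n/\rho)$ samples if $i\ge1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ind}(a) we may take the parents of $u$ and $v$ to be independent, at a cost of $o(\rho)$ in the covariance. Let $\xi$ be the vector of values of their $O(1)$ common parents. It equals each unit vector $e_z$ with probability $(1+o(1))\rho$, and has more than one nonzero entry with probability $O(\rho^2)$. Put $f_u(\xi)=\E[x_u\mid\xi]-\E[x_u\mid\xi=0]$, and define $f_v$ likewise. These functions are bounded and vanish at $0$, so their means are $O(\rho)$. Since $x_u$ and $x_v$ are independent given $\xi$,
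\[
\Cov(x_u,x_v)=\Cov\bigl(f_u(\xi),f_v(\xi)\bigr)=\rho\sum_{z\in B(u)\cap B(v)}f_u(e_z)f_v(e_z)+o(\rho).
\]
By Lemma~\ref{lem:gate}, $f_u(e_z)$ is $\beta-\alpha+o(1)$ if $z$ is linked to $u$, and $o(1)$ otherwise. The same holds for $v$, and the formula follows.

It remains to estimate each covariance to within a small multiple of $\rho$. Let $K$ be a large constant. For $i=0$, use $K\log n/\rho^2$ samples. By~\eqref{eq:ch}, the empirical means of $x_u$, $x_v$ and $x_ux_v$ have error $O(\rho/\sqrt K)$.

For $i\ge1$, use $K\log n/\rho$ samples. Here $x_u$ and $x_v$ have mean $O(d\rho)$, by a union bound over parents. So $x_ux_v$ has mean $O(d^2\rho^2+\rho)=O(\rho)$, and its empirical mean has error $O(\rho/\sqrt K)$. The empirical means of $x_u$ and $x_v$ have error $O(\rho\sqrt d)$, so their product has error $O(d^{3/2}\rho^2)=o(\rho)$.
\end{proof}

\section{Graph Recovery}\label{sec:graph}

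Call the sets $\Gamma(u)\cap\Gamma(v)$ formed in Step 2 \emph{candidates}.

\begin{lemma}\label{lem:graph}
Whp the sets $F(z)$, for $z$ in layer $i+1$, are distinct and are exactly the minimal candidates.
\end{lemma}

\begin{proof}
Every candidate contains some $F(z)$, because its two probes share a linked parent. By the degree bounds, $F(z)\not\subseteq F(z')$ for $z\ne z'$. It therefore suffices to show that every $F(z)$ is a candidate.

Fix $z$. Expose the probes and column $z$ of $G_i$, and pick a probe $u\in F(z)$. Then expose row $u$ and all rows outside $F(z)$. This determines the set $W=\Gamma(u)\setminus F(z)$ and the set $Z$ of parents linked to nodes of $W$. We have $z\notin Z$, and $|Z|=O(d^3)$ whp.

For any other probe $v\in F(z)$, the candidate $\Gamma(u)\cap\Gamma(v)$ equals $F(z)$ unless $v$ has a link to $Z$. Row $v$ is still unexposed outside column $z$, so such a link has probability at most $p|Z|=O(d^4/n)=o(1)$. These events are independent for the $\Theta(L)$ choices of $v$, so whp they do not all occur.
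\end{proof}

\section{Learning the Weights}\label{sec:weights}

In Step 4 the learner knows the links of $G_i$ and can evaluate layers $i$ and $i+1$.

\paragraph{The observed layer.}
All edges of $G_0$ are links. If $z$ is the only active parent of $u$ in some sample, then $y_u$ is the weight of the edge from $z$ to $u$. By Lemma~\ref{lem:ind}(a), this happens with probability $(e^{-2C}+o(1))\rho_1$. So in both models, $O(\log n/\rho_1)$ samples reveal $G_0$ exactly, whp.

\paragraph{Hidden layers with weights $\pm1$.}
Only the negative edges are missing. For each node $u$ of layer $i\ge1$, choose a probe $a(u)$ among its linked parents. Call $u$ \emph{crowded} in a sample if $a(u)$ and at least one other parent of $u$ are active. The learner can recognize this: when $a(u)$ is active, $u$ is crowded exactly when a second linked parent is active or $u$ itself is inactive.

Take $O(\log n/\rho^2)$ samples. Let $m(a,z)$ count those in which $a$ and $z$ are both active, and let $m'(u,z)$ count those in which $u$ is crowded and $z$ is active. We claim that whp, for all $u$ and all $z\ne a(u)$ in layer $i+1$,
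\begin{equation}\label{eq:neg}
z\in B(u)\quad\Longleftrightarrow\quad m'(u,z)=m(a(u),z)>0 .
\end{equation}
Every sample counted by $m'(u,z)$ is counted by $m(a(u),z)$, and if $z\in B(u)$ the converse holds too. By Lemma~\ref{lem:ind}(b), whp some sample has $a(u)$ and $z$ as exactly the active nodes of $B(u)\cup\{z\}$. This sample makes $m(a(u),z)$ positive, and if $z\notin B(u)$ it is not counted by $m'(u,z)$. This proves~\eqref{eq:neg}. The edges that are not links get weight $-1$.

No step has used more than $O(\log n/\rho_\ell^2)$ samples. This proves Theorem~\ref{thm:main}(i), apart from the time bound.

\paragraph{Hidden layers with real weights.}
Here we argue as in~\cite{ABGM}. For each node $u$ of layer $i\ge1$, use linear programming to find a vector $w$ with $\langle w,h^{(i+1)}\rangle\ge1$ on the samples where $u$ is active, and $\langle w,h^{(i+1)}\rangle\le0$ on the others. A multiple of the true row is feasible. Rescale $w$ into $[-1,1]^n$ and use it as row $u$.

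By~\cite[Theorem 2.1]{BEHW}, given $O(\epsilon^{-1}(D\log(1/\epsilon)+\log(1/\delta)))$ independent labeled examples, with probability $1-\delta$ every consistent hypothesis from a class of VC dimension $D$ has error at most $\epsilon$. Halfspaces through the origin have $D=n$. Take $\epsilon=\eta/(n\ell)$ and $\delta$ inverse polynomial, which requires $O(n^2\ell\log n/\eta)$ samples.

Now feed the same random top vector to the true net and the learnt net. Except with probability $n\ell\epsilon=\eta$, every learnt gate is correct on its true input. In that case all hidden layers agree, and so do the outputs, because $G_0$ is exact. The other steps use $O((d^2+d^\ell)\log n)=O(n)$ samples, and everything runs in polynomial time. This proves Theorem~\ref{thm:main}(ii).

\section{Running Time}\label{sec:time}

It remains to count operations in model $\cD$. Links are kept in adjacency lists, and nonzero counters in balanced search trees. Applying Lemma~\ref{lem:enc} recursively evaluates one hidden node in one sample in time $O(L^\ell)=\tO(1)$. In Step 4 there are too many samples to evaluate every node, so we use the following shortcut.

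\begin{lemma}\label{lem:list}
Given the links below a hidden layer $j$, whp the active nodes of that layer in a sample can be listed in time $\tO(nd\rho_j)$.
\end{lemma}

\begin{proof}
Let $Q_0$ be a fixed set of $\lceil Ln\rho_j\rceil$ observed nodes. For $t=0,\dots,j-1$, evaluate all linked parents of nodes of $Q_t$, and let $Q_{t+1}$ consist of the active ones. By Lemma~\ref{lem:act}(a) and~\eqref{eq:ch}, every node has $O(L)$ active parents. So each $Q_t$ has size $\tO(n\rho_j)$, which gives the time bound.

An active node of layer $j$ lies in $Q_j$ if one of its $\Omega(d^{j-1})$ descendants from Lemma~\ref{lem:act}(b) has an edge to $Q_0$. Those descendants do not depend on $G_0$. So the node is missed with probability at most $\exp(-\Omega(p|Q_0|d^{j-1}))=e^{-\Omega(L)}$.
\end{proof}

By Lemma~\ref{lem:act}(a), the number of active probes in a hidden layer $j$ is hypergeometric with mean $\Theta(Ln\rho_j/d)$. This mean is $\Omega(L)$ by~\eqref{eq:par}, so whp there are $\tO(n\rho_j/d)$ active probes.

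\paragraph{Step 1.}
The learner counts the samples with $x_u=x_v=1$, for each probe $u$ and each $v$, and then makes $\tO(n^2/d)$ comparisons.

For $i=0$ there are $N=\Theta(d^2\log n)$ samples, and the counts form the product of an $\lceil nL/d\rceil\times N$ matrix and an $N\times n$ matrix. Two $N\times N$ matrices can be multiplied with $O(N^{2.38})$ operations~\cite{CW}. As $N\le n/d$, multiplying block by block takes time $\tO((n^2/d)N^{0.38})=\tO(n^2d^{-0.24})$.

For $i\ge1$, evaluate the whole layer in each of the $\tO(1/\rho)$ samples, and pair its $\tO(n\rho)$ active probes with its $O(nd\rho)$ active nodes. This takes time $\tO(n/\rho+n^2d\rho)$.

\paragraph{Step 2.}
Each $\Gamma(u)$ has $O(d^2)$ elements, of which $\tO(d)$ are probes. So there are $\tO(n)$ generating pairs $u,v$. A candidate contains the pair that generates it. To test minimality and remove duplicates, it thus suffices to compare each candidate with the $\tO(d^2)$ candidates generated by pairs inside it. The total is $\tO(nd^4)=\tO(n^2/d)$.

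\paragraph{Step 4.}
For $i=0$, scanning all edges in each of $\tO(d)$ samples takes time $\tO(nd^2)$.

For $i\ge1$, process each sample as follows. List the active nodes of layer $i+1$ by Lemma~\ref{lem:list}. Find the crowded nodes by following the $O(nd\rho)$ links down from them and evaluating the endpoints. Then update $m(a,z)$ and $m'(u,z)$ for all active probes $a$, crowded nodes $u$ and active nodes $z$.

A crowded node has two active parents, one of them a probe. Given $h^{(i+1)}$ and the probes, the nodes of layer $i$ have this property independently, each with probability $\tO((pn\rho/d)\cdot pn\rho)=\tO(d\rho^2)$. So whp $\tO(1+nd\rho^2)$ nodes are crowded. Test~\eqref{eq:neg} needs only the nonzero counters $m'$. The total time for the $\tO(\rho^{-2})$ samples is therefore
\[
\tO\Bigl(\rho^{-2}\bigl(nd\rho+n\rho\,(n\rho/d+1+nd\rho^2)\bigr)\Bigr)=\tO\bigl(nd/\rho+n^2/d+n^2d\rho\bigr).
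\]

We always have $1/\rho=O(d^\ell)$, and $d\rho=O(1/d)$ when $i\ge1$. So each layer takes time $\tO(n^2d^{-0.24}+nd^{\ell+1})$, which is $n^{2-\Omega(1)}$ by~\eqref{eq:par}. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Conclusions}

In this proof, the dependence among hidden nodes is handled in one place. Lemma~\ref{lem:ind} shows that so few top nodes have two paths to a given small set that switching them off costs less than the covariance created by one common parent. The lemma uses the condition $\gamma<1/(\ell+1)$ of the model, and graph recovery needs only $\gamma<1/4$. It would be interesting to know whether covariances still identify the graph in deeper nets, where ancestor sets overlap heavily.

\end{document}
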